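# Measurement Error Makes Linear Non-Gaussian Causal Discovery Exponentially Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) showed that linear causal models with measurement error and linear causal models with unobserved roots have transposed mixing matrices, and they characterized what these matrices identify. We study how many samples it takes to obtain the matrix. For measurement-error models with skewed noise, the worst-case answer is $R^2$, where $R$ is the largest total causal effect on a variable measured with error. This holds up to factors polynomial in the number of variables $p$ and in the regularity constants. For weights at most one in absolute value and inverse-polynomial skewness, the sample complexity is $4^{p+O(\log p)}$, whereas it is polynomial without measurement error. The lower bound holds for uniquely identifiable models with positive weights, and for the single task of orienting an edge between two exactly observed variables. A second construction rules out any bound polynomial in $p$ and the weights, for every fixed skewed noise law with a smooth, rapidly decaying density. The upper bound is attained by an efficient algorithm that avoids overcomplete independent component analysis. Finally, we show that the mapping between the two models can change the sample complexity exponentially in either direction.

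## 1 Introduction

A linear acyclic model with independent non-Gaussian noise terms is identifiable from observational data (Shimizu et al., 2006). Much of this identifiability survives when the variables are recorded with error (Zhang et al., 2018). Yang et al. (2022) determined how much survives for the linear structural equation model with measurement error (SEM-ME). They also showed that reversing all edges turns a SEM-ME into a model with unobserved roots (SEM-UR) and transposes its mixing matrix. Identifiability results based on that matrix therefore pass between the two models. Yang et al. (2024) later treated both kinds of latent variables together.

These results assume *separability*, that is, that the mixing matrix is known up to permutation and scaling of its columns. Yang et al. (2022) estimate the matrix by overcomplete independent component analysis (ICA) and ask for more accurate estimators. Ding et al. (2019) give a likelihood-free method for this step. Dai et al. (2022) recover an ordered grouping of the variables by independence tests instead. Sample complexity has been studied for linear non-Gaussian models without measurement error (e.g., Oh et al., 2026), but we know of no finite-sample upper or lower bound for the general SEM-ME.

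Known lower bounds for overcomplete ICA do not answer the question. The exponential bound of Anderson et al. (2014) places many sources in a space of low dimension. A SEM-ME on $p$ variables has fewer than $2p$ sources in dimension $p$, and the directions of its measurement errors are known. One might therefore expect measurement error to cost only a polynomial factor.

Our main result is that the cost is exponential. We construct two uniquely identifiable SEM-MEs with all weights in $[0.49,1]$ that orient an edge differently and cannot be distinguished from fewer than $c\,4^p$ samples (Theorem 1). The same models are learnable from polynomially many samples when the measurement errors are removed. The noise terms in this construction have skewness of order $p^{-1/2}$. A second construction, with large weights, gives a superpolynomial gap for any fixed smooth skewed noise law (Theorem 2).

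We then show that the base $4$ is optimal. An efficient algorithm estimates the mixing matrix of any SEM-ME with skewed noise from $R^2$ times polynomially many samples (Theorem 3), which determines the minimax sample complexity (Corollary 1). Following Bonhomme and Robin (2009), the algorithm first estimates the cumulants of the errors and then solves an ordinary ICA problem. Their method requires rank conditions on the loadings. We show that acyclicity alone makes the first step possible at order three. Together with a lower bound for SEM-URs (Theorem 4), these results show that the mapping of Yang et al. cannot be extended from identification to estimation (Corollary 2).

## 2 Model description

### 2.1 The two models and their mapping

**Definition 1 (Linear SEM-ME).** The underlying variables $V=(V_1,\dots,V_p)$ are partitioned into a set $\mathcal Y$ observed exactly and a set $\mathcal Z$ measured with error. The partition is known. The observed vector $O$ is generated by
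$$V=\mathbf CV+N,\qquad O=V+E,$$
where $\mathbf C_{ji}$ is the weight of the edge $V_i\to V_j$ in an acyclic diagram. The coordinates of $N$ and $E$ are jointly independent and need not be centered, and $E_i=0$ for $V_i\in\mathcal Y$.

We identify variables with their indices. A childless variable in $\mathcal Z$ is a *u-leaf*, and $\mathcal I$ denotes the set of all other variables. We use the canonical form of Yang et al. (2022), in which $N_i=0$ for every u-leaf.

Put $\mathbf L=\mathbf I-\mathbf C$ and $\mathbf W=\mathbf L^{-1}$. The entry $\mathbf W_{ik}$ is the total effect of $V_k$ on $V_i$. With $w_k$ denoting column $k$ of $\mathbf W$ and $e_i$ the coordinate vectors,
$$O=\sum_{k\in\mathcal I}N_kw_k+\sum_{i\in\mathcal Z}E_ie_i.\tag{1}$$
The mixing matrix is $\mathbf W^{ME}=[w_k]_{k\in\mathcal I}$.

A *linear SEM-UR* is an acyclic linear model with independent noise terms in which some parentless variables are latent and all other variables are observed exactly. A SEM-ME and a SEM-UR are *dual* if reversing all edges, keeping their weights, turns one diagram into the other, with u-leaves corresponding to latent roots. Dual models have transposed mixing matrices (Yang et al., 2022, Theorem 1).

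A model is *faithful* if it satisfies both parts of the faithfulness assumption of Yang et al. (2022, Appendix B.1). Part (a) requires nonzero total effects on descendants. Part (b) excludes certain linear dependences among vectors of total effects. A separable and faithful SEM-ME without u-leaves is uniquely identifiable (their Corollary 1), and its dual has no latent variables.

### 2.2 A quantitative separability assumption

Finite-sample statements need a quantitative form of non-Gaussianity. We use the third cumulant $\kappa_3$.

**Definition 2 (Regular SEM-ME).** For $B\ge2$ and $R\ge1$, the class $\mathcal M(p,B,R)$ consists of the SEM-MEs on $p$ underlying variables that satisfy the following conditions.

1. Every edge weight has absolute value in $[1/B,B]$.
2. Every $N_i$ and $E_i$ has sixth central moment at most $B^6$.
3. For $i\in\mathcal I$, both $\operatorname{Var}N_i$ and $|\kappa_3(N_i)|$ are at least $1/B$. For every u-leaf, $\operatorname{Var}E_i\ge1/B$.
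4. $|\mathbf W_{ik}|\le R$ for all $i\in\mathcal Z$ and all $k$.

The subclass without u-leaves is denoted by $\mathcal M_0(p,B,R)$.

The last condition concerns only variables measured with error. A model with $\mathcal Z=\emptyset$ satisfies it with $R=1$, however large its total effects are.

## 3 Lower bounds for linear SEM-ME

We call two models *$n$-indistinguishable* if the laws of $n$ independent observations are within total variation distance $1/10$. Every test between them then errs with probability at least $0.45$ under one of the two. All proofs are in the Appendix.

### 3.1 Bounded weights

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $p\ge3$, there are two SEM-MEs $M,M'$ with $\mathcal Z=\{Z_1,\dots,Z_{p-2}\}$ and $\mathcal Y=\{Y_1,Y_2\}$ that have the following properties.*

1. *Both are separable and faithful, have no u-leaf, and have all edge weights in $[0.49,1]$.*
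2. *Every noise term and measurement error has variance in $[1/3,2]$, sixth central moment at most $64$, and third cumulant at least $c/\sqrt p$ in absolute value.*
3. *$M$ contains $Y_1\to Y_2$ and $M'$ contains $Y_2\to Y_1$, each with weight $1/2$.*
4. *$M$ and $M'$ are $n$-indistinguishable for all $n\le c\,4^p$.*

All weights are positive, so no paths cancel and every total effect on a descendant is at least $0.49$. The supports of the two mixing matrices differ, so the bound applies to every method for the separability step.

**Example 1.** The hard models are small perturbations of the complete diagram with unit weights. Let $s=p-2$ and take $\beta_i,\beta_i'$ close to $1$. With $S_i$ serving only as abbreviations and $S_0=0$, the model $M$ is
$$\begin{aligned}Z_i&=S_{i-1}+N_i,&S_i&=\beta_i'S_{i-1}+\beta_iZ_i\quad(1\le i\le s),\\Y_1&=S_s+N_{Y_1},&Y_2&=\tfrac12S_s+\tfrac12Y_1+N_{Y_2}.\end{aligned}\tag{2}$$
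The model $M'$ exchanges $\beta_i$ with $\beta_i'$ and $Y_1$ with $Y_2$.

For suitable noise terms, reversing the last edge changes the third cumulant exactly as an additional skewed noise term in $S_s$ would. Exchanging $\beta_s$ with $\beta'_s$ and adjusting the skewness of one measurement error moves this discrepancy to $S_{s-1}$ and roughly halves it. After $s$ such steps, the discrepancy has order $2^{-s}$.

### 3.2 A fixed noise distribution

The noise terms in Theorem 1 are designed so that cumulants of order above three carry almost no information. The next result allows the noise law to be fixed and known to the learner. A *Schwartz function* is a smooth function that, together with all its derivatives, decays faster than any power. Finite Gaussian mixtures have Schwartz densities.

**Theorem 2.** *Let $\nu$ have a Schwartz density and nonzero third cumulant, and let $K\ge1$ be an integer. There are $p$ and $c,C>0$, depending only on $\nu$ and $K$, such that for every sufficiently large $\Lambda$ there are two SEM-MEs on $p$ variables with the following properties.*

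1. *Both are separable and faithful, have no u-leaf, and have all edge weights in $[1/2,C\Lambda]$.*
2. *Every exogenous noise term has law $\nu$, and every measurement error has sixth moment at most $C$.*
3. *They orient an edge of weight $1/2$ between two exactly observed variables in opposite directions.*
4. *They are $n$-indistinguishable for all $n\le c\Lambda^K$.*

These models satisfy the first three conditions of Definition 2 with $B=O(\Lambda)$. Since $K$ is arbitrary, no polynomial in $p$ and $B$ bounds the sample complexity, even for one known noise law.

## 4 Sample complexity of the models

### 4.1 Recovery algorithm

For a vector $x$, write $x^2=x\otimes x$ and $x^3=x\otimes x\otimes x$. By (1), the third cumulant tensor of $O$ is
$$T=\sum_{k\in\mathcal I}a_kw_k^3+\sum_{i\in\mathcal Z}\delta_ie_i^3,\qquad a_k=\kappa_3(N_k),\quad\delta_i=\kappa_3(E_i).\tag{3}$$
The vectors $w_k$ are linearly independent. The problem is therefore no longer overcomplete once the numbers $\delta_i$ are known. Each of them is determined by one slice of $T$.

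**Proposition 1.** *For every $i\in\mathcal Z$ there is a vector $x^*$ with $x_i^*=1$ such that $T(e_i,x^*,y)=\delta_iy_i$ for all $y$. Conversely, if $x_i=1$ and $T(e_i,x,y)=\delta y_i$ for all $y$, then $\delta=\delta_i$.*

This is a multivariate use of higher moments as instruments, an idea that goes back to Geary (1942). It does not require faithfulness.

Let $D=2p^2B^3$. The algorithm has three steps.

1. Compute the sample covariance $\hat\Sigma$ and the sample third central moment tensor $\hat T$. Put $\|x\|_{\hat\Sigma}=(x^\top\hat\Sigma x)^{1/2}$.
2. For each $i\in\mathcal Z$, minimize
$$r_i(x,\delta)=\max_{\|y\|_{\hat\Sigma}\le1}\big|\hat T(e_i,x,y)-\delta y_i\big|$$
subject to $x_i=1$ and $\|x\|_{\hat\Sigma}\le2D$. This is a convex constrained least-squares problem. Let $\hat\delta_i$ be the value of $\delta$ at a minimizer.
3. Whiten $\hat T-\sum_i\hat\delta_ie_i^3$ by $\hat\Sigma^{-1/2}$, decompose it into cubes by simultaneous diagonalization, and undo the whitening.

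**Theorem 3.** *Let $M\in\mathcal M(p,B,R)$ and $0<\varepsilon<1$. Given $n\ge R^2\operatorname{poly}(p,B,1/\varepsilon)$ samples, the algorithm uses $\operatorname{poly}(n,p,B,1/\varepsilon)$ arithmetic operations. With probability at least $0.9$, it returns vectors $\hat w_k$, $k\in\mathcal I$, in an unknown order, such that*
$$\big\|\mathbf L(\hat w_k-a_k^{1/3}w_k)\big\|_2\le\varepsilon.\tag{4}$$
*If $M$ has no u-leaf, its diagram is recovered exactly, with the same probability, from $R^2\operatorname{poly}(p,B)$ samples.*

Let $n^*(p,B,R)$ be the least sample size at which some estimator recovers the diagram of every model in $\mathcal M_0(p,B,R)$ with probability at least $2/3$.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $B\ge C\sqrt p$ and $8\le R\le2^p$,*
$$cR^2\le n^*(p,B,R)\le R^2\operatorname{poly}(p,B).$$
*Suppose that $B\ge C\sqrt p$ is polynomial in $p$, and replace the bound on total effects by the requirement that all weights be at most $1$ in absolute value. Then the minimax sample complexity is $4^{p+O(\log p)}$. Without measurement error it is polynomial in $p$.*

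### 4.2 The mapping does not preserve sample complexity

The duals of the models in Theorem 1 have no latent variables, so they are easy to learn. For the opposite direction we place many sources in two dimensions, as Anderson et al. (2014) do with Poisson sources. A regular polygon, whose moment-matching property is classical (Delsarte et al., 1977), makes this work for a prescribed noise law and for the direction of an edge.

**Theorem 4.** *Let $\nu$ have a bounded density, a moment generating function that is finite near zero, and nonzero third cumulant. There is $c>0$ such that, for every sufficiently large odd $p$, there are two separable and faithful SEM-URs with two observed and $p-2$ latent variables that have the following properties.*

1. *All edge weights and nonzero total effects have absolute value in $[1/p,2]$. Every noise term has law $\nu$, scaled by a factor in $[1/2,1]$.*
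2. *They orient the edge between the observed variables in opposite directions, and they are $n$-indistinguishable for all $n\le e^{cp}$.*
3. *Their dual SEM-MEs, with the same noise laws on non-leaf variables and measurement errors of law $\nu$, can be distinguished with polynomially many samples and operations.*

**Corollary 2.** *There are pairs of SEM-MEs that take exponentially many samples to distinguish although their duals take polynomially many. The same holds with the roles of SEM-ME and SEM-UR exchanged.*

## 5 Conclusion and Discussion

Separability of a regular SEM-ME can be achieved efficiently without overcomplete ICA. Its cost in samples is the square of the largest total effect on a mismeasured variable, and no estimator improves on this by more than a polynomial factor in the worst case. The cost already arises without u-leaves, where identification is immediate. The mapping between SEM-ME and SEM-UR does not preserve this cost.

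The lower bounds use measurement errors with unknown, non-Gaussian distributions. Theorem 1 lets the skewness decrease with $p$, and Theorem 2 lets the weights grow. We have not determined the sample complexity when the noise law and the range of the weights are both fixed. Theorem 3 does not cover symmetric noise. In the presence of u-leaves it estimates the mixing matrix, and passing from there to the direct ordered grouping of Yang et al. also requires a quantitative form of their faithfulness assumption.

## A Proofs of the main results

We use two facts throughout.

First, a model with non-Gaussian sources and pairwise non-parallel mixing columns is separable. This is the identifiability theorem for overcomplete ICA used by Yang et al. (2022, Section 2.3), and the columns in (1) are always pairwise non-parallel.

Second, a SEM-ME with positive weights and no u-leaf is faithful. Part (a) follows from positivity. Without u-leaves, part (b) asks only that the vector of total effects on $V_i$ from its ancestors not be a combination of fewer than $|Pa(V_i)|$ of the corresponding vectors of those ancestors. These vectors are linearly independent, and the unique combination uses every parent.

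Identities between symmetric tensors are checked as identities between homogeneous polynomials. We write $\phi$ for the standard normal density and $\mathrm{He}_k$ for the Hermite polynomials, so that $\phi\,\mathrm{He}_k$ has Fourier transform $(\mathrm iu)^ke^{-u^2/2}$.

### A.1 Proof of Theorem 1

The proof has three parts. We first construct noise laws that, up to exponentially small error, have only a second and a third cumulant. We then match these cumulants between the two models, and finally bound the total variation distance. In this subsection $\|\cdot\|$ is the total variation norm of a signed measure.

**Part 1: the noise laws.** For $v>0$ and real $a$, let $\mu_{v,a}$ be the signed measure with Fourier transform $\exp(-vu^2/2-\mathrm iau^3/6)$. It has mass $1$, mean $0$, and second, third and sixth moments $v$, $a$ and $15v^3+10a^2$.

**Lemma 1.** *There are absolute constants $c_1,C_1>0$ such that the following hold.*

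*(a) If $v\in[1/4,2]$ and $0<|a|\le c_1$, there is a probability measure $F_{v,a}$ with*
$$\int(1+x^6)\,d|F_{v,a}-\mu_{v,a}|\le e^{-c_1/a^2}.$$

*(b) If $n\theta^2\le1$, then $\|\mu_{1,\theta}^{\otimes n}-\mu_{1,0}^{\otimes n}\|\le C_1|\theta|\sqrt n$.*

*Proof.* (a) By scaling and reflection, assume $v=1$ and $a>0$. The Airy function satisfies $|\mathrm{Ai}|\le1$ on $\mathbb R$ and $\mathrm{Ai}>0$ on $[0,\infty)$. Moreover, $\int\mathrm{Ai}(y)e^{zy}dy=e^{z^3/3}$ for $\operatorname{Re}z>0$ (DLMF, 9.10.13). Substituting $z=b(\mathrm iu+1/a)$ with $b=(a/2)^{1/3}$ shows that $\mu_{1,a}$ has density
$$\frac1b\exp\Big(\frac1{3a^2}+\frac xa\Big)\,\mathrm{Ai}\Big(\frac{x+1/(2a)}b\Big).$$
This density is positive for $x\ge-1/(2a)$. On the remaining half-line, the bound $|\mathrm{Ai}|\le1$ gives
$$\int_{x<-1/(2a)}(1+x^6)\,d|\mu_{1,a}|\le\operatorname{poly}(1/a)\,e^{-1/(6a^2)}.$$
Let $F_{1,a}$ be the normalized restriction of $\mu_{1,a}$ to $[-1/(2a),\infty)$. The sixth moment of the restriction is bounded, so normalization adds an error of the same order.

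(b) Let $G$ be the signed measure with the Edgeworth density $\phi\cdot(1+\theta\,\mathrm{He}_3/6)$. The Fourier transform of $\mu_{1,\theta}-G$ is
$$e^{-u^2/2}\big(e^{-\mathrm i\theta u^3/6}-1+\mathrm i\theta u^3/6\big).$$
This function and its derivative are $O(\theta^2)$ in $L^2$. Plancherel's theorem and the inequality $\|f\|_{L^1}\le\sqrt\pi\,\|\sqrt{1+x^2}f\|_{L^2}$ give $\|\mu_{1,\theta}-G\|=O(\theta^2)$.

Since $\int\mathrm{He}_3^2\,\phi=6$, the Cauchy–Schwarz inequality gives
$$\|G\|^2\le1+\theta^2/6,\qquad\|G^{\otimes n}-\mu_{1,0}^{\otimes n}\|^2\le(1+\theta^2/6)^n-1=O(n\theta^2).$$
Replacing one factor at a time gives $\|\mu_{1,\theta}^{\otimes n}-G^{\otimes n}\|\le O(n\theta^2)(1+O(\theta^2))^n=O(n\theta^2)$. The claim follows because $n\theta^2\le|\theta|\sqrt n$. ∎

**Part 2: matching the cumulants.** Put $s=p-2$ and $h=1/100$. For $1\le i\le s$, define
$$\Delta_i=h(-2)^{i-s},\qquad\beta_i=\min(1,1+\Delta_i),\qquad\beta_i'=\min(1,1-\Delta_i),\qquad\gamma_i=\beta_i+\beta_i'.$$
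Then $\beta_i-\beta_i'=\Delta_i$ and $\sum_i|\Delta_i|\le2h$.

Define $M$ and $M'$ as in Example 1. In $M$, the edge $Z_i\to Z_j$ has weight $\beta_i\prod_{i<k<j}\beta_k'\in[0.98,1]$. The weight of $Z_i\to Y_1$ is given by the same formula with $j=s+1$, and the weight of $Z_i\to Y_2$ is half of that. The same bounds hold in $M'$. Hence all weights lie in $[0.49,1]$, and there is no u-leaf.

Let $e_1,\dots,e_s,f_1,f_2$ be the coordinate vectors of $Z_1,\dots,Z_s,Y_1,Y_2$, and put
$$g_s=f_1+f_2,\qquad g_{i-1}=e_i+\gamma_ig_i.$$
In $M$ we have $S_i=\gamma_iS_{i-1}+\beta_iN_i$, and in $M'$ we have $S_i=\gamma_iS_{i-1}+\beta_i'N_i$. In both models, therefore, $g_i$ is the response to a unit shift of $S_i$.

The mixing column of $N_i$ is $e_i+\beta_ig_i$ in $M$ and $e_i+\beta_i'g_i$ in $M'$. Among $Y_1,Y_2$, the noise terms of the cause and of the effect have columns $f_1+\frac12f_2$ and $f_2$ in $M$. They have columns $f_2+\frac12f_1$ and $f_1$ in $M'$.

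For $t>0$ to be chosen, define
$$\theta_s=ht,\qquad\theta_{i-1}=\frac{\theta_i}{\gamma_i\beta_i\beta_i'},\qquad a_i=\frac{\gamma_i\theta_{i-1}}{\Delta_i}.$$
Put $\tau_0=0$ and $\tau_i=\Delta_i/2$ for $i\ge1$. Let $\lambda_i=-\tau_{i-1}/\Delta_i$, so that $\lambda_1=0$ and $\lambda_i=1/4$ for $i\ge2$. Define
$$\omega_i=\frac1{2\beta_i}+\gamma_i\lambda_i,\qquad\omega_i'=\frac1{2\beta_i'}+\gamma_i\lambda_i,\qquad\zeta_i=\omega_i'-\omega_i-\tau_{i-1}.$$
Each source receives the law $F_{v,a}$ with the following parameters.

| Source | $(v,a)$ in $M$ | $(v,a)$ in $M'$ |
|---|---|---|
| $N_i$ | $(\omega_i,\ a_i)$ | $(\omega_i',\ a_i)$ |
| $E_i$ | $(1+\zeta_i,\ t+\theta_{i-1})$ | $(1,\ t)$ |
| noise of the cause | $(1,\ 4\theta_s/3)$ | $(1+h,\ -4\theta_s/3)$ |
| noise of the effect | $(3/4+h/2,\ -\theta_s/2)$ | $(3/4+h/4,\ \theta_s/2)$ |

Since $\gamma_i\beta_i\beta_i'=(2-|\Delta_i|)(1-|\Delta_i|)$, we have
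$$ht\,2^{i-s}\le\theta_i\le\frac{ht\,2^{i-s}}{1-3h}.\tag{5}$$
Consequently, every pair in the table satisfies $1/2\le v\le1.01$ and $t/200\le|a|\le2t$.

Let $\Sigma$ and $T$ be the sums of $v\,w^2$ and $a\,w^3$ over the sources of $M$, where $w$ is the column of the source. Define $\Sigma'$ and $T'$ in the same way for $M'$.

**Lemma 2.** *$\Sigma=\Sigma'$ and $T-T'=\theta_0g_0^3$.*

*Proof.* Drop the index $i$ from $e,g,\beta,\beta',\gamma,\Delta$. The definitions give $\omega_i\beta-\omega_i'\beta'=-\gamma\tau_{i-1}$ and $\omega_i\beta^2-\omega_i'\beta'^2=\tau_i-\gamma^2\tau_{i-1}$. Hence
$$\omega_i(e+\beta g)^2-\omega_i'(e+\beta'g)^2+\zeta_ie^2=\tau_ig_i^2-\tau_{i-1}g_{i-1}^2.$$
Summing over $i$ gives $\frac h2g_s^2$. The last two rows of the table contribute
$$(f_1+\tfrac12f_2)^2+(\tfrac34+\tfrac h2)f_2^2-(1+h)(f_2+\tfrac12f_1)^2-(\tfrac34+\tfrac h4)f_1^2=-\tfrac h2g_s^2.$$
Thus $\Sigma=\Sigma'$.

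Because $\gamma=\beta+\beta'$, expanding both sides shows that
$$(e+\beta g)^3-(e+\beta'g)^3=\frac\Delta\gamma\big[(e+\gamma g)^3-e^3\big]-\Delta\beta\beta'g^3.$$
Multiplying by $a_i$ gives
$$a_i\big[(e+\beta g)^3-(e+\beta'g)^3\big]+\theta_{i-1}e^3=\theta_{i-1}g_{i-1}^3-\theta_ig_i^3.$$
Summing over $i$ gives $\theta_0g_0^3-\theta_sg_s^3$. The last two rows of the table contribute
$$\tfrac43\theta_s\big[(f_1+\tfrac12f_2)^3+(f_2+\tfrac12f_1)^3\big]-\tfrac12\theta_s(f_1^3+f_2^3)=\theta_sg_s^3.$$
Thus $T-T'=\theta_0g_0^3$. ∎

**Part 3: the distance between the models.** Take $t=c_2/\sqrt s$. Choose the absolute constant $c_2$ so small that $2t\le c_1$, $t\le1/10$, and
$$\eta:=e^{-c_1/(4t^2)}\le10^{-4}\,t\,8^{-s}\qquad\text{for all }s\ge1.$$
By Lemma 1(a), the moments of each source up to order six are within $\eta$ of those of $\mu_{v,a}$. This proves property 2 of the theorem. In particular all sources are non-Gaussian, so property 1 holds. Property 3 holds by construction.

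Let $P,P'$ be the observed laws. Let $\bar P,\bar P'$ be the signed measures obtained by replacing every $F_{v,a}$ with $\mu_{v,a}$. There are $m=2s+2$ sources, and linear images do not increase the norm, so
$$\|P^{\otimes n}-\bar P^{\otimes n}\|\le(1+\eta)^{nm}-1.\tag{6}$$
The same bound holds for $P'$. The Fourier transform of $\bar P$ is $\exp(-\Sigma(u,u)/2-\mathrm iT(u,u,u)/6)$, and similarly for $\bar P'$.

Let $w=e_1+\beta_1'g_1$ be the column of $N_1$ in $M'$. Then $g_0=(\gamma_1/\beta_1')w-(\beta_1/\beta_1')e_1$. The squares of these two coefficients sum to less than $6$. By the Cauchy–Schwarz inequality, the matrix
$$\Gamma=\tfrac14(w^2+e_1^2)-\tfrac1{24}g_0^2$$
is positive semidefinite.

Form a signed measure $Q$ from $\bar P'$ by lowering the parameter $v$ of both $N_1$ and $E_1$ by $1/4$ and convolving with $\mathcal N(0,\Gamma)$. By Lemma 1(a), $\|Q\|\le(1+\eta)^m$. Comparing Fourier transforms and using Lemma 2, we obtain
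$$\bar P'=Q*(g_0)_\#\mu_{1/24,\,0},\qquad\bar P=Q*(g_0)_\#\mu_{1/24,\,\theta_0},$$
where $(g_0)_\#$ denotes the image under $x\mapsto xg_0$.

Put $\theta=24^{3/2}\theta_0$. By (5), $\theta\le2^{-s}$. For $n\le4^s$, rescaling and Lemma 1(b) give
$$\|\bar P^{\otimes n}-\bar P'^{\otimes n}\|\le(1+\eta)^{nm}\,\|\mu_{1,\theta}^{\otimes n}-\mu_{1,0}^{\otimes n}\|\le(1+\eta)^{nm}C_12^{-s}\sqrt n.\tag{7}$$
If $n\le c_34^s$ with $c_3\le1$, then $nm\eta\le2c_3$. Equations (6) and (7) then give $\|P^{\otimes n}-P'^{\otimes n}\|=O(\sqrt{c_3})$. Taking $c_3$ small proves property 4. ∎

### A.2 Proof of Theorem 2

The idea is again to move a discrepancy upstream while shrinking it. To handle cumulants of every order up to $K$, we use a tree in place of a chain. Put $\epsilon=1/\Lambda$. All implied constants depend only on $\nu$ and $K$.

**The diagram.** For every word $j$ of length $1,\dots,K+1$ over the alphabet $\{1,\dots,K+1\}$, introduce a variable $Z_j\in\mathcal Z$ with coordinate vector $e_j$. Let $J_0$ be the set of words of length $K+1$, and let $J_1$ be the set of shorter words. Add $Y_1,Y_2\in\mathcal Y$, with coordinate vectors $f_1,f_2$. For a letter $t$ and a word $j\in J_1$, put
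$$z_t=(2K+2+t)f_1+(2K+2)f_2,\qquad z_{jt}=z_j+te_j.$$
Define both models by
$$V=\Lambda\sum_jZ_jz_j+\sum_jN_je_j+\Xi.$$
In the first model $\Xi=N_{Y_1}(f_1+\frac12f_2)+N_{Y_2}f_2$. In the second, the indices $1$ and $2$ in $\Xi$ are exchanged. All exogenous noise terms have law $\nu$.

Each $Z_j$ is a parent of the variables indexed by its proper prefixes, and of $Y_1$ and $Y_2$. The diagrams are therefore acyclic and have no u-leaf. Let $(x,y)$ be the $f$-coordinates of $z_j$. The weights from $Z_j$ to $(Y_1,Y_2)$ are $\Lambda(x,\,y-x/2)$ in the first model and $\Lambda(x-y/2,\,y)$ in the second. All weights out of $Z_j$ thus lie in $[\Lambda,3(K+1)\Lambda]$. The remaining edge is $Y_1\to Y_2$ or $Y_2\to Y_1$, with weight $1/2$.

**A change of coordinates.** Apply the map $O\mapsto O-\Lambda\sum_jO_jz_j$, and then multiply all coordinates outside $J_0$ by $\epsilon$. This is the same invertible linear map in both models. It turns the observation into
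$$G+\epsilon\Xi+\sum_{j\in J_1}\big[\epsilon N_je_j-E_j(z_j-\epsilon e_j)\big],\qquad G=\sum_{j\in J_0}\big[(N_j+E_j)e_j-E_jz_j\big].\tag{8}$$
For $j\in J_0$, let $E_j$ be standard normal in both models.

The span of $z_{j1},z_{j2}$ contains $z_j$ and $e_j$, and the span of $z_1,z_2$ contains $f_1$ and $f_2$. By induction, $G$ is a surjective linear image of $(N_j,E_j)_{j\in J_0}$. Its characteristic function $\hat G$ is therefore a Schwartz function, and it does not depend on $\epsilon$.

**Moving the discrepancy.** Let $\Psi,\Psi'$ be the characteristic functions of $\Xi$ in the two models. For small $|\epsilon u|$,
$$\log\Psi(\epsilon u)-\log\Psi'(\epsilon u)=q(\mathrm iu)+O(|\epsilon u|^{K+1}).\tag{9}$$
Here $q$ is a real polynomial in the two $f$-coordinates. It has degree at most $K$, no constant term, and coefficients $O(\epsilon)$.

For $r\le K$, the $r$-th powers of $K+1$ pairwise non-proportional linear forms in two variables span all forms of degree $r$, by the Vandermonde determinant. We can thus write $q(u)=\sum_tq_t(\langle u,z_t\rangle)$ with univariate polynomials $q_t$ whose coefficients are $O(\epsilon)$. In the same way, for $j\in J_1$ we recursively choose polynomials $q_{jt}$ such that
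$$q_j(x)-q_j(x-\epsilon y)=\sum_tq_{jt}(x+ty).$$
The coefficients on the left are $O(\epsilon)$ times the largest coefficient of $q_j$. Using a fixed linear solution operator, each $q_j$ has degree at most $K$, no constant term, and coefficients $O(\epsilon^{|j|})$. Substituting $x=\langle u,z_j\rangle$ and $y=u_j$ and telescoping gives
$$q(u)=\sum_{j\in J_1}q_j(\langle u,z_j-\epsilon e_j\rangle)+\sum_{j\in J_0}q_j(\langle u,z_j\rangle).\tag{10}$$
The last sum has coefficients $O(\epsilon^{K+1})$.

**The measurement errors.** Let $j\in J_1$. In the first model, let $E_j$ be standard normal. For the second model, note that
$$e^{-y^2/2}\sum_{r=0}^Kq_j(\mathrm iy)^r/r!\tag{11}$$
is the Fourier transform of $\phi\cdot(1+\pi_j)$, where $\pi_j$ is a real polynomial of degree at most $K^2$ with coefficients $O(\epsilon)$. This function has integral $1$. For small $\epsilon$ it is positive on $|x|\le\epsilon^{-1/(2K^2)}$.

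Let $-E_j$ have the normalized restriction of $\phi\cdot(1+\pi_j)$ to this interval as its density. The discarded mass is smaller than every power of $\epsilon$. Hence the characteristic function of $-E_j$ differs from (11) by $O(\epsilon^{K+1})$, uniformly in $y$. Each moment of $E_j$ is bounded uniformly in $\epsilon$.

**The distance.** Let $\Phi,\Phi'$ be the characteristic functions of (8) in the two models, and put $y_j=\langle u,z_j-\epsilon e_j\rangle$. For $|u|\le\epsilon^{-1/(2K)}$,
$$|q_j(\mathrm iy_j)|=O\big(\epsilon(1+|u|)^K\big)=O(\sqrt\epsilon).$$
In this region the sum in (11) equals $e^{q_j(\mathrm iy_j)}+O(|q_j(\mathrm iy_j)|^{K+1})$. By (9) and (10),
$$\Psi'(\epsilon u)\prod_{j\in J_1}e^{q_j(\mathrm iy_j)}=\Psi(\epsilon u)+O\big(\epsilon^{K+1}(1+|u|)^{K+1}\big).$$
All other factors are common to $\Phi$ and $\Phi'$. Therefore
$$|\Phi(u)-\Phi'(u)|=O\big(\epsilon^{K+1}(1+|u|)^{K(K+1)}|\hat G(u)|\big)$$
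in this region. Outside it, $|\Phi-\Phi'|\le2|\hat G|$. Since $\hat G$ is a Schwartz function, $\|\Phi-\Phi'\|_{L^2}=O(\epsilon^{K+1})$.

By Plancherel's theorem and the Cauchy–Schwarz inequality, the two densities are within $O(\epsilon^K)$ in $L^1$ on the ball of radius $\epsilon^{-2/p}$. Each moment of (8) is bounded uniformly in $\epsilon$, so Markov's inequality bounds the mass outside the ball by $O(\epsilon^K)$. The total variation distance for $n$ samples is therefore $O(n\Lambda^{-K})$.

Finally, add an independent variable of law $\nu$ to every measurement error in both models. This cannot increase the distance. For small $\epsilon$ it makes every source skewed, so both models are separable. ∎

### A.3 Proof of Proposition 1

By (3),
$$T(e_i,x,y)=\sum_{k\in\mathcal I}a_k\mathbf W_{ik}\langle w_k,x\rangle\langle w_k,y\rangle+\delta_ix_iy_i.$$
Let $j$ be a child of $i$, or let $j=i$ if $i$ is a u-leaf. Take $x^*$ to be row $j$ of $\mathbf L$ divided by $\mathbf L_{ji}$. Then $x_i^*=1$, and $\langle w_k,x^*\rangle=0$ for $k\ne j$ because $\mathbf L\mathbf W=\mathbf I$.

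If $j$ is a child of $i$, then $\mathbf W_{ij}=0$ by acyclicity. If $j=i$, then $j\notin\mathcal I$. In both cases the sum over $k$ vanishes, which proves the first claim. For the converse, the symmetry of $T$ gives $\delta=T(e_i,x,x^*)=T(e_i,x^*,x)=\delta_i$. ∎

### A.4 Proof of Theorem 3

We use the following special case of Theorem 2.3 of Bhaskara et al. (2014); see also Goyal et al. (2014).

**Robust simultaneous diagonalization.** *Suppose that $[b_1,\dots,b_r]\in\mathbb R^{p\times r}$ has $r$ singular values in $[1/\sigma,\sigma]$. Given $r$ and a tensor within $1/\operatorname{poly}(p,\sigma,1/\varepsilon')$ of $\sum_kb_k^3$, a randomized polynomial-time algorithm returns all terms $b_k^3$ within error $\varepsilon'$, up to order, with probability at least $0.99$.*

**Sampling error.** Consider $\rho=\mathbf LO=N+\mathbf LE$. Each centered coordinate of $\rho$ has $L^6$ norm at most $2pB^2$. For every coordinate $i$, some source of variance at least $1/B$ enters $\rho$ along $e_i$. This source is $N_i$ if $i\in\mathcal I$, and $E_i$ if $i$ is a u-leaf. Hence
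$$D^{-2}\mathbf I\preceq\operatorname{Cov}\rho\preceq D^2\mathbf I,\qquad\|\mathbf L\|_{\rm op}\le D.\tag{12}$$

Let $\|x\|_\Sigma$ be the standard deviation of $\langle x,O\rangle$. Then
$$\|x\|_2\le D^2\|x\|_\Sigma,\qquad\|e_i\|_\Sigma\le RD\quad(i\in\mathcal Z),\qquad\|x^*\|_\Sigma\le D.\tag{13}$$
The first bound follows from (12) by writing $x=\mathbf L^\top y$. The second follows from (1) and is the only place where $R$ enters. The third holds because $\langle x^*,O\rangle=\rho_j/\mathbf L_{ji}$ and $|\mathbf L_{ji}|\ge1/B$.

Sample central moments are equivariant under linear maps. Apply Chebyshev's inequality to the empirical moments of $\rho-\mathbb E\rho$ of order at most three, and use (12). For $0<\eta\le1$ and $n\ge D^{O(1)}/\eta^2$, with probability at least $0.99$ the following hold for all $x,y,z$:
$$\tfrac12\|x\|_\Sigma\le\|x\|_{\hat\Sigma}\le2\|x\|_\Sigma,\qquad|(\hat T-T)(x,y,z)|\le\eta\|x\|_\Sigma\|y\|_\Sigma\|z\|_\Sigma.\tag{14}$$
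We work on this event.

**Removing the measurement errors.** By (13) and (14), the pair $(x^*,\delta_i)$ is feasible in Step 2, and $r_i(x^*,\delta_i)\le2\eta RD^2$. A minimizer $(\hat x,\hat\delta_i)$ satisfies the same bound. Test the first pair with $y=\hat x$ and the second with $y=x^*$. Both vectors have $i$-th coordinate $1$ and $\hat\Sigma$-norm at most $2D$, so
$$|\hat T(e_i,x^*,\hat x)-\delta_i|\le4\eta RD^3,\qquad|\hat T(e_i,\hat x,x^*)-\hat\delta_i|\le4\eta RD^3.$$
Since $\hat T$ is symmetric, $|\hat\delta_i-\delta_i|\le8\eta RD^3$. Solving Step 2 only to additive accuracy $\eta RD^2$ changes just the constant.

By (13) and (14), the tensor $\tilde T=\hat T-\sum_i\hat\delta_ie_i^3$ now satisfies
$$\Big|\Big(\tilde T-\sum_{k\in\mathcal I}a_kw_k^3\Big)(x,y,z)\Big|\le\eta RD^{O(1)}\|x\|_\Sigma\|y\|_\Sigma\|z\|_\Sigma.$$

**Decomposition.** Put $A=\hat\Sigma^{-1/2}$ and $b_k=a_k^{1/3}Aw_k$. The whitened tensor $\tilde T(A\cdot,A\cdot,A\cdot)$ is within $\eta RD^{O(1)}$ of $\sum_kb_k^3$.

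Since $(A\mathbf W)^\top A\mathbf W=(\mathbf L\hat\Sigma\mathbf L^\top)^{-1}$, the singular values of $A\mathbf W$ lie in $[1/(2D),2D]$. Also $1/B\le|a_k|^{1/3}\le B$. The singular values of $[b_k]$ therefore lie in $[D^{-3},D^3]$. The flattening $\sum_kb_k(b_k\otimes b_k)^\top$ has rank $|\mathcal I|$ and smallest nonzero singular value at least $D^{-9}$. Thresholding singular values thus determines $|\mathcal I|$ when $\eta R$ is inverse-polynomially small.

Apply the cited theorem. From an estimate of $b_k^3$, take the leading left singular vector $u$ of its flattening and scale it by the cube root of the estimate evaluated at $(u,u,u)$. This gives $\hat b_k$ with $\|\hat b_k-b_k\|_2\le\varepsilon'D^{O(1)}$. For $\hat w_k=A^{-1}\hat b_k$,
$$\mathbf L(\hat w_k-a_k^{1/3}w_k)=(A\mathbf W)^{-1}(\hat b_k-b_k).$$
Hence (4) holds with $\eta=1/(R\operatorname{poly}(p,B,1/\varepsilon))$, which gives the stated sample size.

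**The diagram.** Suppose there is no u-leaf. Then $\hat{\mathbf W}=[\hat w_k]$ is square. By (4), $\mathbf L\hat{\mathbf W}$ is within $\sqrt p\,\varepsilon$ of a column permutation of $\operatorname{diag}(a_k^{1/3})$. For inverse-polynomially small $\varepsilon$, the matrix $\hat{\mathbf W}^{-1}=(\mathbf L\hat{\mathbf W})^{-1}\mathbf L$ is therefore within $\varepsilon D^{O(1)}$ of a row permutation of $\operatorname{diag}(a_k^{-1/3})\mathbf L$.

The nonzero entries of the latter matrix have absolute value at least $B^{-2}$, so thresholding recovers its support. Because $\mathbf L$ is triangular in a causal order, exactly one row permutation gives a diagonal without zeros, as in Shimizu et al. (2006). Bipartite matching finds this permutation, and the diagram follows. ∎

### A.5 Proof of Corollary 1

The upper bound is Theorem 3. If all weights of a model on $p'$ variables are at most $1$ in absolute value, each total effect is bounded by the number of directed paths, which is at most $2^{p'}$. For the lower bound, apply Theorem 1 with $p'=\lfloor\log_2R\rfloor$. Add $p-p'$ isolated observed variables with the same skewed law in both models. The resulting models belong to $\mathcal M_0(p,B,R)$, and $4^{p'}\ge R^2/4$.

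The statement on bounded weights follows by taking $R=2^p$. The statement without measurement error is Theorem 3 with $R=1$. ∎

### A.6 Proof of Theorem 4 and Corollary 2

**The models.** For $0\le j<p$, put $\alpha_j=2\pi j/p$ and $v_j=(\cos\alpha_j,\sin\alpha_j)$. Let the variables $\xi_j$ be independent with law $\nu$, and let $X=\sum_j\xi_jv_j$. Choose $k$ with $\alpha_k\in[\pi/6,\pi/3]$. With latent roots $H_j=\xi_j$ for $j\ne0,k$, the vector $X$ follows the SEM-UR
$$X_2=\sum_{j\ne0,k}\sin\alpha_j\,H_j+\sin\alpha_k\,\xi_k,\qquad X_1=\cot\alpha_k\,X_2+\sum_{j\ne0,k}\frac{\sin(\alpha_k-\alpha_j)}{\sin\alpha_k}H_j+\xi_0.$$
The second model exchanges $X_1$ and $X_2$.

Since $p$ is odd, each $\alpha_j$ with $j\ne0$ is at distance at least $\pi/(2p)$ from every multiple of $\pi/2$. This gives property 1 and shows that the $v_j$ are pairwise non-parallel, so the models are separable. For this diagram, faithfulness requires only that the total effects on descendants be nonzero and that no latent column be a multiple of another column. Both conditions hold.

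**The distance.** Let $\hat\nu$ be the characteristic function of $\nu$. Choose $r_0>0$ such that $\log\hat\nu$ is analytic and bounded by $1$ on the complex disc of radius $2r_0$. The two models have characteristic functions
$$\Phi(u)=\prod_j\hat\nu(\langle u,v_j\rangle),\qquad\Phi'(u_1,u_2)=\Phi(u_2,u_1).$$

For $r<p$, the sum $\sum_j\langle u,v_j\rangle^r$ depends only on $|u|$, because $\sum_je^{\mathrm i\ell\alpha_j}=0$ for $0<|\ell|<p$. The Taylor terms of $\log\Phi$ and $\log\Phi'$ of degree less than $p$ therefore agree. For $|u|\le r_0$, Cauchy's estimate bounds the difference of the logarithms by $4p\,2^{-p}$. Both logarithms have nonpositive real part, so $|\Phi(u)-\Phi'(u)|\le4p\,2^{-p}$.

For $|u|>r_0$, at least $p/2$ indices satisfy $|\langle u,v_j\rangle|\ge r_0/2$. Since $\nu$ has a density, $\lambda=\sup_{|y|\ge r_0/2}|\hat\nu(y)|<1$. Thus
$$|\Phi(u)|\le\lambda^{p/2-2}\,|\hat\nu(\langle u,v_0\rangle)\,\hat\nu(\langle u,v_k\rangle)|.$$
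The last product has bounded $L^2$ norm, because $\hat\nu\in L^2$ and $|\det(v_0,v_k)|\ge1/2$. The same argument applies to $\Phi'$. Hence $\|\Phi-\Phi'\|_{L^2}\le e^{-\Omega(p)}$.

By Plancherel's theorem and the Cauchy–Schwarz inequality, the two densities are within $e^{-\Omega(p)}$ in $L^1$ on the disc of radius $p^2$. The mass outside this disc is at most $p\Pr(|\xi_0|>p)=e^{-\Omega(p)}$. This proves property 2.

**The duals.** The dual of the first model has an edge $V_1\to V_2$ and $p-2$ u-leaves, each a child of both $V_1$ and $V_2$. The dual of the second model has $V_2\to V_1$. Whether or not $V_1$ and $V_2$ are measured with error, both duals belong to $\mathcal M(p,O(p),2)$.

All entries of $\mathbf W$ are at most $2$ in absolute value, so (4) gives entrywise error at most $2\sqrt p\,\varepsilon$. The nonzero entries are at least $1/p$ in absolute value. Theorem 3 therefore recovers the support of $\mathbf W^{ME}$ with polynomially many samples and operations. The root is the only variable whose row has a single nonzero entry. This proves property 3 and completes the proof of Theorem 4.

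Theorem 4 gives the second assertion of Corollary 2. For the first, give the duals of the models in Theorem 1 the same exogenous noise laws as the original models. These duals have no latent variables, so they can be viewed as members of $\mathcal M_0(p,O(\sqrt p),1)$ with $\mathcal Z=\emptyset$. By Theorem 3, their diagrams are recovered from polynomially many samples. ∎
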